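# Fast Rates for Non-parametric Approximate Dynamic Programming via Kernel Widths

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper sharpens the sample complexity guarantee for the regularized smoothed approximate linear program (RSALP) of Bhat, Farias and Moallemi (2012). Their theorem bounds the sampling error from $N$ states by a multiple of $N^{-1/2}$. We show that the same program has sampling error of order $N^{-1}\sum_{j<N}d_j/\sqrt{j+1}$, where the $d_j$ are the Kolmogorov widths of the feature set, at the price of a factor $1+\eta$ on the approximation error. This gives the rate $1/N$ for Gaussian kernels on bounded domains, $\sqrt m/N$ for $m$ features, and $N^{-\min(1,s/p)}$ for Sobolev kernels of order $s\ne p$ in dimension $p$. Our guarantee needs no new assumption and contains the earlier one, up to a universal constant in the sampling term. We also prove a lower bound for all procedures that use the same samples. It shows that the RSALP has the minimax rate in each of these examples, and is within a factor $O(\log N)$ of that rate for every bounded kernel of rank at least three.

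## 1. Introduction

The optimal cost-to-go function of a Markov decision process (MDP) solves a linear program with a variable for each state and a constraint for each state-action pair. Linear programming methods for approximate dynamic programming (ADP) make this program tractable by restricting the cost-to-go function to an approximation architecture and keeping only the constraints at sampled states. The sample size then determines the size of the optimization problem.

The RSALP of Bhat et al. (2012) takes its architecture to be a ball in the Hilbert space of a kernel. To our knowledge, their main theorem is still the best dimension-independent guarantee for this program. It has two limitations:

- A sampling error of $\epsilon$ requires on the order of $1/((1-\alpha)\epsilon)^2$ states, where $\alpha$ is the discount factor. This is so even when the architecture represents the optimal cost-to-go exactly.
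- The sampling error depends on the kernel only through the length of the longest feature vector. A Gaussian kernel is treated like a lookup table.

Several lines of work bear on these limitations.

**Parametric constraint sampling.** For the approximate linear program, de Farias and Van Roy (2004) obtain a sample size of order $1/\epsilon$, up to logarithms, that is linear in the numbers of basis functions and actions. For the smoothed program, Desai et al. (2012) obtain a sample size of order $1/\epsilon^2$, again up to logarithms and linear in the dimension. Neither bound is useful for a full-dimensional architecture. Later work selects constraints geometrically (Lakshminarayanan et al., 2018) or generates the basis (Pakiman et al., 2025; Fathi and Lee, 2026), and so analyzes different algorithms.

**Localization.** Fast statistical rates are commonly derived from local Rademacher complexities (Bartlett et al., 2005) or offset Rademacher complexities (Liang et al., 2015; Rakhlin and Sridharan, 2015). We borrow reductions from both. In their usual form, these methods charge order $k/N$ for $k$ leading directions of the feature space. We need a bound of order at most $\sqrt k/N$ that improves further when the widths decay.

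**Approximation from random samples.** Closest in spirit to our rates, Hayakawa (2026) shows that the convex hull of $N$ samples approximates an $m$-dimensional mean within $O(m/N)$, and deduces fast rates for kernel quadrature. Alishahi et al. (2026) study dimension-free sampling of regularized classification losses. Neither paper concerns dynamic programming.

We make the following contributions:

- **A sharper guarantee.** We bound the sampling error of the RSALP by the widths and spectrum of the kernel. The rate is $o(N^{-1/2})$ for every continuous kernel on a compact domain. For Gaussian kernels on bounded domains, the sample size falls to order $1/((1-\alpha)\epsilon)$. The guarantee also allows a sampled objective and any sampling distribution that dominates the idealized one.
- **A new complexity estimate.** The main tool bounds a Gaussian process with an absolute-value offset, without logarithmic losses.
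- **A lower bound for each kernel.** We construct hard MDPs on the domain of any given kernel. For the standard kernels above, the two bounds agree in their dependence on the sample size, the regularization radius and the horizon $1/(1-\alpha)$.

Section 2 describes the program. Section 3 states and proves the main guarantee, Theorem 1. Section 4 gives the lower bound, Section 5 evaluates both bounds for three families of kernels, and Section 6 concludes.

## 2. Formulation

### 2.1. Preliminaries

An MDP has a finite state space $\mathcal S$, a finite action space $\mathcal A$, costs $g_{x,a}$ and a discount factor $\alpha\in(0,1)$. We write $\mathsf E_{x,a}$ for expectation over the successor $X'$ of state $x$ under action $a$, and $P_\mu$ for the transition matrix of a policy $\mu$. The Bellman operators are

$$(T_\mu J)(x)\triangleq g_{x,\mu(x)}+\alpha(P_\mu J)(x),\qquad (TJ)(x)\triangleq\min_a\big\{g_{x,a}+\alpha\mathsf E_{x,a}[J(X')]\big\}.$$

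Fix an optimal policy $\mu^*$. The optimal cost-to-go satisfies $J^*=TJ^*=T_{\mu^*}J^*$.

Errors are measured in the norm $\|J\|_{1,\nu}\triangleq\sum_x\nu_x|J(x)|$, for a given distribution $\nu$. The *idealized distribution* $\pi^*$ is defined by $\pi^{*\top}\triangleq(1-\alpha)\nu^\top(I-\alpha P_{\mu^*})^{-1}$. It satisfies

$$\pi^{*\top}=(1-\alpha)\nu^\top+\alpha\pi^{*\top}P_{\mu^*}.\tag{1}$$

### 2.2. The Sampled Program

Let $\Phi$ map a set $\mathcal X\supseteq\mathcal S$ into a Hilbert space $\mathcal H$, with $K\triangleq\sup_{x\in\mathcal X}\|\Phi(x)\|<\infty$. The kernel is $\langle\Phi(x),\Phi(y)\rangle$, and one may always take $\mathcal X=\mathcal S$. The approximations are

$$\tilde J_{\mathbf z,b}(x)\triangleq\langle\Phi(x),\mathbf z\rangle+b,\qquad(\mathbf z,b)\in\mathcal C\triangleq\{\|\mathbf z\|\le C,\ |b|\le B\}.$$

Draw $X_1,\dots,X_N$ independently from a distribution $\pi$ with $\pi^*\le\theta\pi$, for some $\theta\ge1$. Let $\hat\nu$ be either $\nu$ itself or the empirical distribution of $N$ independent draws from $\nu$. We study the program

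$$\begin{array}{ll}\text{maximize}&\displaystyle\hat\nu^\top\tilde J_{\mathbf z,b}-\frac{2\theta}{(1-\alpha)N}\sum_{i=1}^Ns_i\\[1mm]\text{subject to}&\tilde J_{\mathbf z,b}(X_i)\le(T\tilde J_{\mathbf z,b})(X_i)+s_i,\quad i=1,\dots,N,\\&(\mathbf z,b)\in\mathcal C,\quad s\in\mathbb R_+^N.\end{array}\tag{2}$$

With $\theta=1$ and $\hat\nu=\nu$, this is exactly program (17) of Bhat et al. (2012). They also remark that their analysis extends to bounded likelihood ratios.

### 2.3. Kernels

We use two measures of the size of a kernel. The *Kolmogorov widths* and their weighted sums are

$$d_j\triangleq\inf_{\dim V\le j}\ \sup_{x\in\mathcal X}\operatorname{dist}(\Phi(x),V),\qquad W_k\triangleq\sum_{j=0}^{k-1}\frac{d_j}{\sqrt{j+1}},$$

where $V$ ranges over linear subspaces. Thus $d_0=K$ and $W_0=0$. These quantities do not depend on the costs or dynamics.

The *spectral tail* $\rho_k$ is given by

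$$\rho_k^2\triangleq\min_{\dim V\le k}\sum_x\pi^*_x\operatorname{dist}(\Phi(x),V)^2=\sum_{j>k}\lambda_j,$$

where $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $\sum_x\pi_x^*\,\Phi(x)\otimes\Phi(x)$. Since the widths are non-increasing,

$$\sqrt k\,\rho_k\le\sqrt k\,d_k\le W_k\le2K\sqrt k.\tag{3}$$

## 3. Approximation Guarantees

### 3.1. Overview

We measure the quality of the architecture by

$$\Lambda\triangleq\min_{(\mathbf z,b)\in\mathcal C}\Big\{\nu^\top(J^*-\tilde J_{\mathbf z,b})+\frac{2\theta}{1-\alpha}\pi^\top(\tilde J_{\mathbf z,b}-T\tilde J_{\mathbf z,b})^+\Big\}.$$

The minimum is attained, since $\mathbf z$ may be restricted to the span of $\Phi(\mathcal S)$. This quantity comes from the analyses of Desai et al. (2012) and Bhat et al. (2012). It is non-negative, by (11) below, and vanishes when $\mathcal C$ represents $J^*$ exactly.

For a function $\psi\ge1$ on $\mathcal S$, let $\|J\|_{\infty,1/\psi}\triangleq\max_x|J(x)|/\psi(x)$ and $\beta(\psi)\triangleq\max_{x,a}\mathsf E_{x,a}[\psi(X')]/\psi(x)$. Pointwise,

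$$|J-TJ|\le|J-J^*|+|TJ^*-TJ|\le(1+\alpha\beta(\psi))\,\|J-J^*\|_{\infty,1/\psi}\,\psi.$$

When $\theta=1$ we have $\pi=\pi^*$, and therefore

$$\Lambda\le\bar\Lambda\triangleq\inf_{(\mathbf z,b)\in\mathcal C,\ \psi\ge1}\|J^*-\tilde J_{\mathbf z,b}\|_{\infty,1/\psi}\Big(\nu^\top\psi+\frac{2(\pi^{*\top}\psi)(1+\alpha\beta(\psi))}{1-\alpha}\Big).$$

Theorem 1 of Bhat et al. (2012) treats $\theta=1$ and $\hat\nu=\nu$. It states that, with probability at least $1-\delta-\delta^4$, the error of the solution to (2) is at most

$$\bar\Lambda+\frac{4\big(4CK(1+\alpha)+4B(1-\alpha)+2\|g\|_\infty\big)\big(1+\sqrt{\tfrac12\ln(1/\delta)}\big)}{(1-\alpha)\sqrt N}.\tag{4}$$

That bound allows the same sampling fluctuation for every candidate solution. However, the unsampled objective penalizes a candidate by at least a multiple of its mean absolute Bellman residual under $\mu^*$. We show that a small fraction of this penalty absorbs most of the fluctuation.

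### 3.2. The Approximation Guarantee

Let $g^-\triangleq\max(-g,0)$, and define

$$n\triangleq N/\theta,\qquad M\triangleq2CK+(1-\alpha)B+\|g^-\|_\infty.$$

**Theorem 1.** *There is a universal constant $c$ with the following property. Fix $\eta\in(0,1]$, $\delta\in(0,1)$ and an integer $k\ge0$. With probability at least $1-\delta$, every optimal solution $(\hat{\mathbf z},\hat b)$ of (2) satisfies*

$$\|J^*-\tilde J_{\hat{\mathbf z},\hat b}\|_{1,\nu}\le(1+\eta)\Lambda+\frac{c}{1-\alpha}\left(\frac{CW_k+M\ln(3/\delta)}{\eta\,n}+\frac{C\rho_k}{\sqrt n}\right).\tag{5}$$

The program does not depend on $k$ or $\eta$, so both may be chosen to minimize the bound. We record four consequences.

1. **Recovery of the earlier guarantee.** Let $\theta=1$, $\mathcal X=\mathcal S$ and $t=\ln(3/\delta)$. The candidate $(\mathbf 0,0)$ gives $\Lambda\le3\|g\|_\infty/(1-\alpha)$. For $N\ge t$, taking $k=0$ and $\eta=\sqrt{t/N}$ bounds the error by
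$$\Lambda+\frac{3\|g\|_\infty+cM+cCK}{1-\alpha}\sqrt{t/N}.$$
This implies (4), with coefficient one on $\bar\Lambda$ and a different universal constant in the sampling term. For $N<t$, the same conclusion follows from $\|J^*-\tilde J_{\mathbf z,b}\|_\infty\le\|g\|_\infty/(1-\alpha)+CK+B$.

2. **A rate determined by the kernel.** Taking $k=\lceil n\rceil$ and using (3) bounds the error by
$$(1+\eta)\Lambda+\frac{2c\,\big(CW_{\lceil n\rceil}+M\ln(3/\delta)\big)}{\eta(1-\alpha)\,n}.\tag{6}$$
If $\Phi(\mathcal X)$ is compact, then $d_j\to0$ and the sampling term is $o(n^{-1/2})$. If $\sum_j d_j/\sqrt{j+1}$ converges, it is $O(1/n)$.

3. **Adaptation to the states visited.** Let $\Delta_n\triangleq\sum_j\min(1,n\lambda_j/K^2)$, an effective dimension that never exceeds $n$. Take $k$ to be the number of eigenvalues of size at least $K^2/n$. By (3), the sampling term is then at most
$$\frac{c\,\big(3CK\sqrt{\Delta_n}+M\ln(3/\delta)\big)}{\eta(1-\alpha)\,n}.$$
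Fast rates therefore hold on large domains too, provided the spectrum under $\pi^*$ decays.

4. **Large costs.** When costs are non-negative, the sampling term does not involve $g$. This matters in queueing models, where the term $\|g\|_\infty$ in (4) grows with the buffer sizes.

### 3.3. Proof of Theorem 1

We first prove a concentration bound with a relative error term, and then apply it to the optimality condition of (2).

#### 3.3.1. Uniform Concentration Bounds

The following lemma is the main new ingredient. Its proof applies Gaussian integration by parts (Stein, 1981) to a mixture of the clipping functions of Huber (1964), with one clipping level for each subspace.

**Lemma 1.** *Let $v_1,\dots,v_N$ be vectors in a Euclidean space, and let $V_0=\{0\},V_1,\dots,V_L$ be subspaces. For $1\le l\le L$, let $m_l$ be a positive integer with $\dim V_l\le m_l$, and let $r_l\ge\max_i\operatorname{dist}(v_i,V_{l-1})$. Set $\Omega\triangleq\sum_{l=1}^Lr_l\sqrt{m_l}$. If $\xi_1,\dots,\xi_N$ are independent standard Gaussians and $\gamma>0$, then*

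$$\mathsf E\sup_{\|u\|\le1}\sum_{i=1}^N\big(\xi_i\langle u,v_i\rangle-\gamma|\langle u,v_i\rangle|\big)\le\Big(\frac{2\Omega^2}{\gamma^2}+\sum_{i=1}^N\operatorname{dist}(v_i,V_L)^2\Big)^{1/2}.$$

**Proof.** We may assume that some $v_i$ is non-zero. By increasing the $r_l$ and passing to a limit, we may also assume that they are positive. Set $\gamma_{L+1}\triangleq0$ and, for $1\le l\le L$,

$$\gamma_l\triangleq\gamma\Big(\frac1\Omega\sum_{j\ge l}r_j\sqrt{m_j}\Big)^{1/2},\qquad t_l\triangleq\frac{r_l^2}{\gamma_l},\qquad\tau_l\triangleq\frac{t_l}{\gamma_l-\gamma_{l+1}}.$$

Writing $\operatorname{clip}$ for projection onto $[-1,1]$, define

$$\varphi(y)\triangleq\sum_{l=1}^L(\gamma_l-\gamma_{l+1})\operatorname{clip}(y/t_l).$$

This function is odd, non-decreasing and bounded in absolute value by $\gamma_1=\gamma$. Away from the points $\pm t_l$, its derivative is $\varphi'(y)=\sum_l\mathbf 1_{\{|y|<t_l\}}/\tau_l$.

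*Step 1: a bound on the supremum.* On the span of the $v_i$, consider the map

$$F(u)\triangleq u+\sum_i\varphi(\langle u,v_i\rangle)v_i.$$

It is Lipschitz and is the gradient of a strongly convex function, so it is a bijection with a Lipschitz inverse. Let $u^*\triangleq F^{-1}(\sum_i\xi_iv_i)$ and $y_i\triangleq\langle u^*,v_i\rangle$. For every $\|u\|\le1$,

$$\sum_i\big(\xi_i\langle u,v_i\rangle-\gamma|\langle u,v_i\rangle|\big)\le\sum_i(\xi_i-\varphi(y_i))\langle u,v_i\rangle=\langle u,u^*\rangle\le\|u^*\|.$$

By Jensen's inequality, it suffices to bound $\mathsf E\|u^*\|^2$.

*Step 2: integration by parts.* The set of $u$ with $|\langle u,v_i\rangle|=t_l$ for some $i,l$ is a finite union of hyperplanes. Its image under $F$ is a null set, and $\sum_i\xi_iv_i$ has a density on the span of the $v_i$. Hence, almost surely, $F$ is affine near $u^*$, with derivative

$$H\triangleq I+\sum_i\varphi'(y_i)v_iv_i^\top.$$

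It follows that $\partial y_i/\partial\xi_i=v_i^\top H^{-1}v_i$. Each $y_i$ is a Lipschitz function of $\xi$, so $\mathsf E[\xi_iy_i]=\mathsf E[\partial y_i/\partial\xi_i]$. Since $\|u^*\|^2=\sum_i(\xi_i-\varphi(y_i))y_i$, we obtain

$$\mathsf E\|u^*\|^2=\mathsf E\sum_i\big(v_i^\top H^{-1}v_i-y_i\varphi(y_i)\big).\tag{7}$$

*Step 3: a deterministic bound on the sum.* Partition the indices into sets $I_0,\dots,I_L$. Place $i$ in $I_l$ if $l$ is the largest index with $|y_i|<t_l$, and in $I_0$ if there is no such index.

Suppose $i\in I_l$ with $l<L$. Every term of $\varphi(y_i)$ with index above $l$ is saturated, so

$$y_i\varphi(y_i)\ge t_{l+1}\gamma_{l+1}=r_{l+1}^2\ge\operatorname{dist}(v_i,V_l)^2.\tag{8}$$

For $i\in I_L$ we use only $y_i\varphi(y_i)\ge0$. Since $H\succeq I$, inequality (8) shows that the indices in $I_0$ contribute at most zero to (7).

For $l\ge1$, let $\Sigma_l\triangleq\sum_{i\in I_l}v_iv_i^\top$, with eigenvalues $\lambda_j(\Sigma_l)$ in decreasing order. Then $H\succeq I+\Sigma_l/\tau_l$, and so

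$$\sum_{i\in I_l}v_i^\top H^{-1}v_i\le\sum_j\frac{\lambda_j(\Sigma_l)}{1+\lambda_j(\Sigma_l)/\tau_l}\le m_l\tau_l+\sum_{j>m_l}\lambda_j(\Sigma_l)\le m_l\tau_l+\sum_{i\in I_l}\operatorname{dist}(v_i,V_l)^2.\tag{9}$$

The last step holds because a leading eigenspace minimizes the sum of squared distances among subspaces of its dimension.

For $l<L$, the distances in (9) are cancelled by (8). The sum in (7) is therefore at most $\sum_lm_l\tau_l+\sum_i\operatorname{dist}(v_i,V_L)^2$. Finally,

$$m_l\tau_l=\frac{m_lr_l^2}{\gamma_l(\gamma_l-\gamma_{l+1})}\le\frac{2m_lr_l^2}{\gamma_l^2-\gamma_{l+1}^2}=\frac{2\Omega\,r_l\sqrt{m_l}}{\gamma^2}.$$

Summing over $l$ completes the proof. ∎

For the next two results, $X_1,\dots,X_N$ are independent draws from an arbitrary distribution on $\mathcal S$. We write $\mathsf Ef$ and $\hat{\mathsf E}f$ for the true and empirical means of $f$. For each $x$, fix a 1-Lipschitz function $\ell_x:\mathbb R\to\mathbb R$ with $\ell_x(0)=0$, and let $\ell(f)$ denote $x\mapsto\ell_x(f(x))$. Given a class $\mathcal F$ and independent uniform signs $\sigma_i$, define

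$$R_N(\gamma)\triangleq\mathsf E\sup_{f\in\mathcal F}\frac1N\sum_i\big(\sigma_if(X_i)-\gamma|f(X_i)|\big).$$

**Lemma 2.** *Suppose $0\in\mathcal F$ and $|f|\le G$ for all $f\in\mathcal F$. Let $\gamma\in(0,1]$ and $t>0$. With probability at least $1-e^{-t}$, every $f\in\mathcal F$ satisfies*

$$(\mathsf E-\hat{\mathsf E})\ell(f)\le6\gamma\,\mathsf E|f|+48R_N(\gamma/2)+\frac{18Gt}{\gamma N}.$$

This lemma uses known localization arguments, and its proof is in Appendix A. We now combine the two lemmas. Let $\mathcal H_0$ be the span of $\Phi(\mathcal S)$.

**Theorem 2.** *Let $v(x)=(v^\circ(x),v^1(x))\in\mathcal H_0\times\mathbb R$ satisfy:*

*(i) $\|v(x)\|\le G$ for all $x$;*

*(ii) each $v^\circ(x)$ lies in $A$ times the convex hull of $\pm\Phi(\mathcal S)$;*

*(iii) $\mathsf E\operatorname{dist}(v^\circ(X_1),U)^2\le\rho^2$ for some subspace $U\subseteq\mathcal H_0$ of dimension at most $k$.*

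*Let $\mathcal F\triangleq\{x\mapsto\langle u,v(x)\rangle:\|u\|\le3\}$, $\gamma\in(0,1]$ and $t\ge1$. With probability at least $1-e^{-t}$, every $f\in\mathcal F$ satisfies*

$$(\mathsf E-\hat{\mathsf E})\ell(f)\le\gamma\,\mathsf E|f|+c_1\Big(\frac{AW_k+Gt}{\gamma N}+\frac{\rho}{\sqrt N}\Big),$$

*where $c_1$ is a universal constant.*

**Proof.** By projection onto $\mathcal H_0$ and compactness, there is a subspace $U_j\subseteq\mathcal H_0$ of dimension at most $j$ within distance $d_j$ of every point of $\Phi(\mathcal S)$. Distance to a subspace is a seminorm, so (ii) gives $\operatorname{dist}(v^\circ(x),U_j)\le Ad_j$.

We apply Lemma 1 to $v_i=v(X_i)$, conditionally on the sample. Take $m_l=2^{l-1}$, $V_1=\{0\}\times\mathbb R$ and $r_1=G$. If $k=0$, take $L=1$. Otherwise, take $L=\lceil\log_2k\rceil+2$ and

$$V_l=U_{2^{l-2}}\times\mathbb R\ \ (2\le l<L),\qquad V_L=U\times\mathbb R,\qquad r_2=Ad_0,\qquad r_l=Ad_{2^{l-3}}\ \ (l\ge3).$$

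In the latter case,

$$\Omega=G+\sqrt2Ad_0+2A\sum_{i=0}^{L-3}2^{i/2}d_{2^i}.$$

For $0\le i\le L-3$ we have $2^i\le k-1$, and the terms of $W_k$ with $2^{i-1}<j\le2^i$ sum to at least $2^{i/2}d_{2^i}/(2\sqrt2)$. Hence $\Omega\le G+6AW_k$ in both cases.

Write $\xi_i=\sigma_i|\xi_i|$, and let $\kappa\triangleq\mathsf E|\xi_i|\ge1/2$. By Jensen's inequality conditional on the signs, replacing $\sigma_i$ by $\xi_i/\kappa$ can only increase $R_N(\gamma)$. Lemma 1 with parameter $\kappa\gamma$, followed by (iii), gives

$$NR_N(\gamma)\le\frac3\kappa\Big(\frac{\sqrt2\,\Omega}{\kappa\gamma}+\sqrt N\rho\Big)\le\frac{17(G+6AW_k)}{\gamma}+6\sqrt N\rho$$

for every $\gamma>0$. Now apply Lemma 2 with $\gamma/6$ and $3G$ in place of $\gamma$ and $G$. ∎

#### 3.3.2. Proof of Theorem 1

We may assume that all weight vectors lie in $\mathcal H_0$. Let $\mathsf E$ and $\hat{\mathsf E}$ refer to $\pi$ and its sample. Set $w_x\triangleq\pi_x^*/\pi_x\in[0,\theta]$, with $0/0=0$. For any function $J$, define the weighted residual

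$$h_J(x)\triangleq w_x\,(J-T_{\mu^*}J)(x).$$

We have $J-J^*=(I-\alpha P_{\mu^*})^{-1}(J-T_{\mu^*}J)$, and the inverse has non-negative entries. Together with $TJ\le T_{\mu^*}J$, this yields

$$(1-\alpha)\nu^\top(J-J^*)=\mathsf Eh_J,\qquad(1-\alpha)\|J-J^*\|_{1,\nu}\le\mathsf E|h_J|,\qquad h_J^+\le\theta(J-TJ)^+.\tag{10}$$

Let $J_0=\tilde J_{\mathbf z_0,b_0}$ attain $\Lambda$, and define

$$h_0\triangleq h_{J_0},\qquad s_0\triangleq(J_0-TJ_0)^+,\qquad\zeta\triangleq\theta s_0-h_0^+.$$

Since $s_0\le M$, we have $0\le\zeta\le\theta M$. The identity $|y|=2y^+-y$ gives

$$(1-\alpha)\Lambda=-\mathsf Eh_0+2\theta\,\mathsf Es_0=\mathsf E|h_0|+2\mathsf E\zeta.\tag{11}$$

Let $\hat J=\tilde J_{\hat{\mathbf z},\hat b}$ be optimal for (2). Put $\hat h\triangleq h_{\hat J}$ and $e\triangleq(1-\alpha)(\hat\nu-\nu)^\top(\hat J-J_0)$. Comparing objective values with those of $J_0$ and using (10),

$$-\mathsf E\hat h+2\hat{\mathsf E}\hat h^+\le-\mathsf Eh_0+2\theta\,\hat{\mathsf E}s_0+e.$$

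Adding $2(\mathsf E-\hat{\mathsf E})\hat h^+$ to both sides gives

$$\mathsf E|\hat h|\le(1-\alpha)\Lambda+2(\hat{\mathsf E}-\mathsf E)\zeta+2(\mathsf E-\hat{\mathsf E})(\hat h^+-h_0^+)+e.\tag{12}$$

Let $U\subseteq\mathcal H_0$ attain $\rho_k$, and set

$$t\triangleq\ln(3/\delta),\qquad\gamma\triangleq\eta/9,\qquad\epsilon\triangleq\frac{CW_k+Mt}{\gamma n}+\frac{C\rho_k}{\sqrt n}.$$

We bound each of the three random terms in (12) outside an event of probability $\delta/3$.

*The comparison slack.* The function $\zeta$ is deterministic, and $\mathsf E\zeta^2\le\theta M\,\mathsf E\zeta$. Bernstein's inequality gives

$$(\hat{\mathsf E}-\mathsf E)\zeta\le\sqrt{\frac{2Mt\,\mathsf E\zeta}{n}}+\frac{Mt}{3n}\le\gamma\,\mathsf E\zeta+\epsilon.$$

*The constraints.* Define

$$v(x)\triangleq w_x\Big(C\big(\Phi(x)-\alpha\mathsf E_{x,\mu^*(x)}[\Phi(X')]\big),\ (1-\alpha)B\Big).$$

Then $\hat h-h_0=\langle u,v(\cdot)\rangle$ for $u=((\hat{\mathbf z}-\mathbf z_0)/C,\ (\hat b-b_0)/B)$, and $\|u\|\le3$. A component of $u$ with zero denominator is read as zero. Conditions (i) and (ii) of Theorem 2 hold with $G=\theta M$ and $A=2\theta C$.

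To check (iii), let $q(x)\triangleq\operatorname{dist}(\Phi(x),U)^2$. Using $\pi_xw_x^2\le\theta\pi_x^*$, Jensen's inequality and (1),

$$\mathsf E\operatorname{dist}(v^\circ(X_1),U)^2\le2\theta C^2\big(\pi^{*\top}q+\alpha^2\pi^{*\top}P_{\mu^*}q\big)\le4\theta C^2\rho_k^2.$$

Theorem 2 with $\ell_x(y)=(h_0(x)+y)^+-h_0(x)^+$ now gives

$$(\mathsf E-\hat{\mathsf E})(\hat h^+-h_0^+)\le\gamma\big(\mathsf E|\hat h|+\mathsf E|h_0|\big)+2c_1\epsilon.$$

*The objective.* If $\hat\nu=\nu$, then $e=0$. Otherwise, apply Theorem 2 to the sample from $\nu$, with $v(x)=(1-\alpha)(C\Phi(x),B)$ and $\ell_x(y)=-y$. By (1), $(1-\alpha)\nu\le\pi^*$, so we may take $G=M$, $A=C$ and $\rho=C\rho_k$. Using $N\ge n$ and (10),

$$e\le\gamma(1-\alpha)\|\hat J-J_0\|_{1,\nu}+c_1\epsilon\le\gamma\big(\mathsf E|\hat h|+\mathsf E|h_0|\big)+c_1\epsilon.$$

With probability at least $1-\delta$, all three bounds hold for every optimal solution. Substituting them into (12) and using (11),

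$$(1-3\gamma)\,\mathsf E|\hat h|\le(1+3\gamma)(1-\alpha)\Lambda+(2+5c_1)\epsilon.$$

Since $3\gamma=\eta/3\le1/3$, we have $(1+3\gamma)/(1-3\gamma)\le1+\eta$. The second relation in (10) then gives (5). ∎

## 4. A Lower Bound

### 4.1. Statement

A *sampled procedure* is any rule, possibly randomized, that outputs a function $\hat J$ from the following information:

- the state and action spaces, all transition probabilities, and $\alpha,\nu,\Phi,C,B$;
- $N$ independent states drawn from $\pi^*$, with the costs of all actions at those states.

Program (2) with $\theta=1$ is one such procedure. Call an MDP *admissible* if $\mathcal S\subseteq\mathcal X$, $\|g\|_\infty\le CK$, and $J^*=\tilde J_{\mathbf z,b}$ for some $(\mathbf z,b)\in\mathcal C$.

**Theorem 3.** *Fix $\Phi$, $\alpha\in[1/2,1)$, $C,B>0$, and integers $1\le m\le N$ with $d_{2m}>0$. For every sampled procedure, there are an admissible MDP and a point mass $\nu$ such that, with probability at least $1/8$,*

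$$\|J^*-\hat J\|_{1,\nu}\ge c_0\min\Big\{B,\ \frac{C\sqrt m\,d_{2m}}{(1-\alpha)N}\Big\}.$$

*Here $c_0>0$ is universal. The MDP has $2m+1$ states and at most $2^m$ actions.*

To compare this with Theorem 1, take $B=CK/(1-\alpha)$, the bound on $|J^*|$ implied by $\|g\|_\infty\le CK$. Let $\epsilon_N^*$ be the infimum of the errors that a sampled procedure can guarantee with probability $0.9$, over all admissible MDPs and all $\nu$. Define

$$D_N\triangleq\max_{1\le j\le N}\sqrt j\,d_{2j}.$$

**Corollary 1.** *For $\alpha\ge1/2$ and a universal constant $c_2$,*

$$\frac{c_0\,CD_N}{(1-\alpha)N}\le\epsilon_N^*\le\frac{c_2\,CW_N}{(1-\alpha)N},\qquad W_N\le2K+2D_N\ln N.$$

*The RSALP achieves the upper bound.*

**Proof.** Since $D_N\le KN$, the minimum in Theorem 3 is its second term. This gives the lower bound. For admissible MDPs, $\Lambda=0$ and $M\le4CK\le4CW_N$, so (6) gives the upper bound. Finally, for $2\le j<N$ we have $d_j\le D_N/\sqrt{\lfloor j/2\rfloor}\le2D_N/\sqrt j$. Summing gives the bound on $W_N$. ∎

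If the kernel has rank at least three, then $D_N\ge d_2>0$. The two bounds then differ by a factor $O(K/d_2+\ln N)$.

### 4.2. Proof of Theorem 3

We build an MDP in which a single hub state is visited most of the time. The optimal action at the hub is encoded in the costs of rarely visited states. The samples leave that action's cost undetermined, and the resulting error accumulates over the horizon.

The states are chosen by Auerbach's maximal volume argument; see Neumayer and Ullrich (2026) for a recent use of such designs with kernels. The encoding uses the Gilbert–Varshamov bound and the coset idea of Ozarow and Wyner (1984).

**States.** Write $d=d_{2m}$. Choose $2m+1$ points of $\mathcal X$ whose features span a parallelepiped of at least half the supremal volume. This supremum is positive and finite.

Each chosen feature is at distance at least $d/2$ from the span of the other $2m$. Otherwise, by the definition of $d$, replacing it would more than double the volume. Hence there are vectors $e_x$ with

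$$\langle e_x,\Phi(y)\rangle=\mathbf 1_{\{x=y\}},\qquad\|e_x\|\le2/d,$$

for all chosen points $x,y$. Call one point the hub $x_0$. Label the others as leaves $(i,s)$, with $1\le i\le m$ and $s=\pm1$.

**Actions.** View $\{\pm1\}^m$ as a group under coordinatewise multiplication. Let $\mathcal A$ be maximal among subgroups whose distinct elements differ in at least $m/4$ coordinates.

Every sign vector is at Hamming distance less than $m/4$ from $\mathcal A$, since it could otherwise be adjoined. By Hoeffding's inequality, a ball of that radius contains at most a fraction $e^{-m/8}$ of the cube. Thus $|\mathcal A|=2^r\ge e^{m/8}$, and $r\ge m/6$.

**Dynamics and costs.** Independently and uniformly, draw a vector $\omega\in\{\pm1\}^m$, an action $a^*\in\mathcal A$, and a homomorphism $\chi:\mathcal A\to\{\pm1\}$. Set

$$q\triangleq\frac{m}{24N},\qquad\Delta\triangleq\min\Big\{\frac{Cd}{18\sqrt m},\ \frac{(1-\alpha)B}{2q}\Big\}.$$

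At the hub, action $a$ costs $\alpha q\Delta\chi(a)/8$. It moves to each leaf $(i,\omega_ia_i)$ with probability $q/m$, and stays at the hub with probability $1-q$. At leaf $(i,s)$, every action costs $-\Delta s\omega_ia_i^*$ and returns to the hub.

Solving the policy evaluation equations, the cost-to-go at the hub under action $a$ is

$$v_a=\frac{\alpha q\Delta}{(1-\alpha)(1+\alpha q)}\Big(\frac{\chi(a)}8-\frac{\langle a,a^*\rangle}m\Big).\tag{13}$$

For $a\ne a^*$ we have $\langle a,a^*\rangle\le m/2$. Hence $a^*$ is the unique optimal hub action, and $J^*(x_0)=v\triangleq v_{a^*}$.

**Admissibility.** Clearly $\|g\|_\infty\le\Delta\le CK$. Since $J^*(i,s)=-\Delta s\omega_ia_i^*+\alpha v$, we have $J^*=\tilde J_{\mathbf z,b}$ for

$$b=\alpha v,\qquad\mathbf z=(1-\alpha)v\,e_{x_0}-\Delta\sum_{i=1}^m\omega_ia_i^*\big(e_{(i,1)}-e_{(i,-1)}\big).$$

By (13), $(1-\alpha)|v|\le\frac98q\Delta$. This gives $|b|\le B$ and $(1-\alpha)|v|\le\Delta$.

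The signs $\omega_ia_i^*$ are independent and uniform, so the sum over $i$ has expected squared norm at most $16m/d^2$. By Markov's inequality, its norm is at most $16\sqrt m/d$ with probability at least $15/16$. On that event, $\|\mathbf z\|\le18\Delta\sqrt m/d\le C$, and the MDP is admissible.

**Information in the sample.** By (1), $\pi^*$ gives mass $1/(1+\alpha q)$ to the hub and mass $\alpha q/(m(1+\alpha q))$ to each leaf $(i,\omega_ia_i^*)$. Record each sample by its index, which is $0$ for the hub and $i$ for a leaf. This index sequence is independent of $(\omega,a^*,\chi)$.

Let $I$ be the set of leaf indices that appear. Then $\mathsf E|I|\le Nq\le r/4$, so $|I|<r$ with probability at least $3/4$. The input to the procedure is determined by the index sequence, $\omega$, $\chi$ and $(a_i^*)_{i\in I}$.

If $|I|<r$, restriction to $I$ is not injective on $\mathcal A$. We can therefore choose, as a function of $I$, a non-identity element $\bar a\in\mathcal A$ equal to $1$ on $I$. With conditional probability $1/2$, we have $\chi(\bar a)=-1$.

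In that case, replacing $a^*$ by $a^*\bar a$ preserves its distribution and the input to the procedure, but reverses $\chi(a^*)$. The two possible values of $J^*(x_0)$ are thus equally likely given the input. By (13) and $\alpha/(1+\alpha q)\ge1/3$, they differ by at least $q\Delta/(12(1-\alpha))$. Consequently,

$$\mathsf P\Big(|\hat J(x_0)-J^*(x_0)|\ge\frac{q\Delta}{24(1-\alpha)}\Big)\ge\frac34\cdot\frac12\cdot\frac12=\frac3{16}.$$

This error and admissibility occur together with probability at least $3/16-1/16=1/8$. Some fixed admissible MDP therefore produces the error with probability at least $1/8$, when $\nu$ is the point mass at $x_0$ used above. Substituting $q$ and $\Delta$ proves the theorem with $c_0=1/10368$. ∎

## 5. Case Study: Three Families of Kernels

We now evaluate Corollary 1. In its setting, (4) gives an error of order $CK/((1-\alpha)\sqrt N)$ for every kernel.

**Finite-dimensional features.** Suppose the features span $m$ dimensions, as for a polynomial kernel. Then $W_N\le2K\sqrt{\min(m,N)}$, so a sample size of order $CK\sqrt m/((1-\alpha)\epsilon)$ suffices.

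For $m\ge4$ orthogonal features of norm $K$, averaging squared distances gives $d_j^2\ge K^2(1-j/m)$. Taking $j=\min(N,\lfloor m/4\rfloor)$ in the definition of $D_N$ matches the upper bound within a universal constant. The case $m\ge N$ shows that any improvement on the rate in (4) must use information about the kernel beyond $K$.

**Gaussian kernels.** Consider $\exp(-\|x-y\|^2/\sigma)$ on the ball of radius $R$ in $\mathbb R^p$. Expanding $\exp(2x^\top y/\sigma)$ splits $\Phi(x)$ into orthogonal components indexed by polynomial degree. Their squared norms are the Poisson probabilities with mean $2\|x\|^2/\sigma$.

The components of degree below $i$ lie in a space of dimension $\binom{p+i-1}{p}$. The remainder has squared norm at most $(2R^2/\sigma)^i/i!$. Grouping the widths by degree gives

$$W_N\le2\sum_{i\ge0}\left(\binom{p+i}{p}\frac{(2R^2/\sigma)^i}{i!}\right)^{1/2}<\infty.$$

Since $d_2>0$, the minimax rate is $1/N$, with no logarithmic factor. Here the lower bound needs only three states and two actions.

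**Sobolev kernels.** Let $\mathcal H$ be norm-equivalent to $H^s([0,1]^p)$ with $s>p/2$, as for Matérn kernels. Since

$$\operatorname{dist}(\Phi(x),V)=\sup\{f(x):\|f\|\le1,\ f\perp V\},$$

$d_j$ is the Gelfand width of the unit ball of $\mathcal H$ in the uniform norm. This width is known to have order $j^{1/2-s/p}$ (see Vybíral, 2008). Both $W_N$ and $D_N$ therefore have order $N^{1-s/p}$ when $s<p$, and order one when $s>p$.

| Kernel | Guarantee (4) | Theorem 1 | Lower bound |
|---|---|---|---|
| $m$ orthogonal features, $4\le m\le N$ | $N^{-1/2}$ | $\sqrt m/N$ | $\sqrt m/N$ |
| Gaussian on a ball | $N^{-1/2}$ | $1/N$ | $1/N$ |
| Sobolev, $p/2<s<p$ | $N^{-1/2}$ | $N^{-s/p}$ | $N^{-s/p}$ |
| Sobolev, $s=p$ | $N^{-1/2}$ | $(\ln N)/N$ | $1/N$ |
| Sobolev, $s>p$ | $N^{-1/2}$ | $1/N$ | $1/N$ |

*Table 1: Order of the sampling error, in units of $CK/(1-\alpha)$. Constants are universal in the first row, and depend only on the kernel and its domain in the others.*

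## 6. Conclusions

The sampling error of the RSALP is governed by the widths of its feature set. The program attains the resulting rates without knowing those widths, and no procedure with the same information has a substantially better rate. Three questions remain open:

- **The remaining logarithm.** Our bounds can differ by $\ln N$ when $d_j$ behaves like $j^{-1/2}$ over many scales. We do not know the exact rate there.
- **Small action spaces.** Theorem 3 uses exponentially many actions when $m$ is large. For rough kernels and few actions, a better dependence on the horizon may be possible.
- **Coverage and policy performance.** Like the earlier guarantee, Theorem 1 bounds value function error and needs samples that cover the states visited by an optimal policy. It does not bound the cost of the greedy policy.

## A. Proof of Lemma 2

We use symmetrization with an offset, as in Liang et al. (2015), followed by rescaling, as in Bartlett et al. (2005). We may assume $G>0$.

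*Expectation.* Define

$$Z_0\triangleq\sup_{f\in\mathcal F}\big\{(\mathsf E-\hat{\mathsf E})\ell(f)-2\gamma\mathsf E|f|\big\}\ge0.$$

The functions $\tilde\ell_x(y)\triangleq\ell_x(y)-\gamma|y|$ are $(1+\gamma)$-Lipschitz, and

$$Z_0=\sup_f\big\{(\mathsf E-\hat{\mathsf E})\tilde\ell(f)-\gamma(\mathsf E+\hat{\mathsf E})|f|\big\}.$$

By Jensen's inequality, replacing the true means with those of an independent sample $X_1',\dots,X_N'$ can only increase $\mathsf EZ_0$. The offset is then unchanged by exchanging any $X_i$ with $X_i'$. Making these exchanges at random and splitting the supremum gives

$$\mathsf EZ_0\le2\,\mathsf E\sup_f\frac1N\sum_i\big(\sigma_i\tilde\ell_{X_i}(f(X_i))-\gamma|f(X_i)|\big).$$

The contraction inequality remains valid with an offset. Indeed, for an $L$-Lipschitz function $\phi$, a bounded functional $Q$ and a uniform sign $\sigma$,

$$\begin{aligned}\mathsf E\sup_f\{\sigma\phi(f(x))+Q(f)\}&\le\tfrac12\sup_{f,f'}\{L|f(x)-f'(x)|+Q(f)+Q(f')\}\\&=\mathsf E\sup_f\{L\sigma f(x)+Q(f)\}.\end{aligned}$$

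Applying this to one sign at a time, and noting that $R_N$ is non-negative and non-increasing,

$$\mathsf EZ_0\le2(1+\gamma)R_N\big(\gamma/(1+\gamma)\big)\le4R_N(\gamma/2).\tag{14}$$

*Deviation.* We use the following form of the inequality of Bousquet (2002). Let $Z$ be the supremum of $(\mathsf E-\hat{\mathsf E})h$ over a separable class with $|h|\le G$ and $\operatorname{Var}h\le V$. Then, with probability at least $1-e^{-t}$,

$$Z\le\mathsf EZ+\sqrt{\frac{2t(V+4G\,\mathsf EZ)}N}+\frac{2Gt}{3N}\le2\mathsf EZ+\sqrt{\frac{2tV}N}+\frac{8Gt}{3N}.$$

Define $r>0$ by $\gamma r=2\mathsf EZ_0+3Gt/(\gamma N)$, and apply this inequality to the functions

$$h_f\triangleq\frac{r\,\ell(f)}{r+\mathsf E|f|},\qquad f\in\mathcal F.$$

Since $|\ell(f)|\le|f|\le G$, we have $|h_f|\le G$ and $\mathsf Eh_f^2\le Gr/4$. The definition of $Z_0$ gives $Z\le Z_0+2\gamma r$. Also,

$$\sqrt{\frac{tGr}{2N}}\le\gamma r+\frac{Gt}{8\gamma N}.$$

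Hence, with probability at least $1-e^{-t}$,

$$Z\le2\mathsf EZ_0+5\gamma r+\frac{3Gt}{\gamma N}=6\gamma r.$$

On this event, $(\mathsf E-\hat{\mathsf E})\ell(f)\le6\gamma(r+\mathsf E|f|)$ for every $f\in\mathcal F$. The definition of $r$ and (14) complete the proof. ∎
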